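\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Quantum Channels on Stationary Inputs:\\ Random Delays and Heisenberg's Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a channel is determined by its outputs on stationary inputs. Channels are completely positive unital maps between the quasi-local algebras of spin chains, and they include the continuous classical-quantum channels. In the first part we prove that two stationary channels agree on all stationary inputs if and only if they differ by a random delay, which may be correlated with the ergodic component of the channel. More generally, the supremum of the distances between their outputs equals their completely bounded distance in the limit of a long uniformly distributed delay. In the second part we prove that a positive unital map of a quantum spin chain, stationary or not, which fixes every stationary state is a mixture of shifts. A quasi-local measurement that disturbs no stationary state therefore yields no information. In the last part we reach the same conclusion for a stationary channel that preserves only the nearest-neighbour marginal of every stationary state, provided that two-site observables spread with tails $O(r^{-\gamma})$ for some $\gamma>1$. The last two theorems fail for classical chains, and the last one fails for one-site marginals.
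\end{abstract}

\section{Introduction}

Since the work of McMillan \cite{mcmillan} and Adler \cite{adler}, channels with memory have been studied by connecting them to stationary sources and examining the joint process of input and output. Kretschmann and Werner \cite{kw} described stationary quantum channels as maps between quasi-local algebras, and Bjelakovi\'c and Boche \cite{bb} developed the ergodic theory of classical-quantum channels (cq-channels) in that setting. Two observations in \cite{bb} are our starting point.

The first concerns the equality of channels. Two stationary channels are identified in \cite{bb} if they give the same \emph{joint} state for every stationary source. An example there shows that one obtains different extreme points if one asks only for the same \emph{output} state. What this coarser equality identifies is not examined. It certainly identifies a channel with its delayed versions. One might expect it to identify much more, since a stationary output contains no record of which input letter produced which output letter.

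The second observation is that a channel with quantum input has no joint state in general. The reason is Heisenberg's principle \cite{maassen}: a device that leaves every state of a quantum spin chain unchanged can report nothing about it. The sources of ergodic theory are stationary, however, and it is natural to demand only that these be left unchanged. Again one might expect much more freedom. Distinct ergodic states are macroscopically different, and they can be told apart by sacrificing an arbitrarily small fraction of the sites.

Both observations lead to one question: \emph{how much of a channel is determined by its action on stationary states?} We show that for a stationary channel between quasi-local algebras only the delay is left undetermined.

\subsection{Overview and Outline}

Section \ref{sec:equality} defines random delays and gives examples which mark the limits of our results. Section \ref{sec:sync} constructs periodic inputs whose phase can be read from the output up to a bounded error, except on that part of the channel which ignores its input.

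In Section \ref{sec:delay} we deduce that two stationary channels agree on all stationary inputs exactly when they differ by a random delay. This is a special case of an identity between three distances, Theorem \ref{thm:delay}. No causality, ergodicity or rate of decay of the memory is assumed. If both channels are continuous ergodic cq-channels, or output weakly mixing quantum channels, the delay can be taken to be a fixed integer.

In Section \ref{sec:nonstat} one of the two maps is the identity, and the other need be neither stationary nor completely positive. We show that a positive unital map fixing all stationary states of a quantum spin chain is a mixture of shifts. Heisenberg's principle for stationary sources follows.

Section \ref{sec:nn} treats stationary channels under which two-site observables spread with tails $O(r^{-\gamma})$, $\gamma>1$. For these, finitely many conservation laws suffice. If the nearest-neighbour marginal of every stationary state is preserved, then the channel is a mixture of shifts.

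The appendix states the facts on operator algebras that we use.

\subsection{Related Work}

The closest result known to us is due to Boyle and Krieger \cite{bk}: an automorphism of an irreducible shift of finite type which maps every periodic orbit to itself is a power of the shift. For full shifts, Theorem \ref{thm:delay} extends this from one invertible deterministic code to pairs of noisy channels, classical or quantum. Lemma \ref{lem:coupling} is a form of the shift-coupling theorem of Thorisson \cite{thorisson}. What has to be added is that the invariant events in that theorem can be detected from a stationary output alone. Synchronization words are a classical tool for stationary channels \cite{god}, and we arrange them along a maximal length shift register sequence \cite{golomb}.

In finite dimensions, the operations which leave a given family of states undisturbed are well understood \cite{barnum,lindblad,ki}. See \cite{mk} for a recent account, and \cite{ksw} for a quantitative trade-off when all input states are admitted. These results do not give Theorem \ref{thm:fix}, whose analogue on a finite ring is false: a measurement of the total momentum yields information and disturbs no translation invariant state. Our proof rests on the theorem of Fannes, Nachtergaele and Werner \cite{fnw} that the pure stationary states of the infinite chain are dense among the stationary states.

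The conservation laws in Section \ref{sec:nn} are constants of the motion in the sense used for Hamiltonian dynamics in \cite{jps}. Our induction on the length of the support resembles the method by which Shiraishi \cite{shiraishi} excludes local conserved quantities of a given Hamiltonian. Lie algebras generated by short-range translation invariant Hamiltonians on finite rings are studied in \cite{zimboras}. These works concern reversible dynamics, whereas our channels may be irreversible.

\subsection{Notation}

We put $\A=\mathcal L(\cc^d)$ with $d\ge2$, and $\B$ is another full matrix algebra. The quasi-local algebra is $\A^{\zz}$, its tracial state is $\tau$, and $\A^\Lambda$ is the subalgebra of the sites in $\Lambda$. Intervals are intervals of integers. Every shift is called $T$, with $T(\A^\Lambda)=\A^{\Lambda+1}$ on observables and $(Tx)_i=x_{i+1}$ on sequences. We omit the composition sign, so that $\varphi K=\varphi\circ K$. The integral of $f$ with respect to a measure $\nu$ is $\nu(f)$, and $\|\cdot\|_{cb}$ is the completely bounded norm.

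For $c\in\A^\zz$ let $t_c(r):=\mathrm{dist}(c,\A^{[-r,r]})$. Then $t_c(r)\to0$, and
\begin{equation}\label{eq:tail}
|\varphi(c)-\varphi'(c)|\le 2t_c(r)\quad\text{if the states $\varphi,\varphi'$ agree on }\A^{[-r,r]}.
\end{equation}
A \emph{mixture of shifts} is a map $\sum_{k\in\zz}w_kT^k$ with $w$ a probability distribution.

\section{Equality of Stationary Channels}\label{sec:equality}

A \emph{channel} is a completely positive unital map $K:\B^\zz\to\A^\zz$. It sends the input state $\varphi$ to the output state $\varphi K$, and it is \emph{stationary} if $KT=TK$. A cq-channel $W$ with $d$ input letters is \emph{continuous} if $x\mapsto W(x,b)$ is continuous for each $b\in\B^\zz$. It is then a channel with range in the diagonal subalgebra of $\A^\zz$. All cq-channels with decaying input memory and anticipation are continuous \cite[Sec.~II]{bb}.

For stationary channels $K_1,K_2$ we put
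\[
D(K_1,K_2):=\tfrac12\sup_{\varphi\text{ stationary}}\|\varphi K_1-\varphi K_2\|.
\]
The coarse equality of \cite{bb} is the relation $D(K_1,K_2)=0$.

\subsection{Structural Properties of Random Delays}

To speak of components of a channel we enlarge the range. Let $\mathcal M$ be the von Neumann algebra generated by $\A^\zz$ in the GNS representation of $\tau$. A \emph{measurable channel} is a completely positive unital map $L:\B^\zz\to\mathcal M$ with $LT=TL$. It is the analogue of a stationary Borel cq-channel defined for almost every uniformly distributed input.

We say that $K_1$ and $K_2$ \emph{differ by a random delay with error} $\delta\in[0,1]$ if there are measurable channels $L',L''$ and $L_k$, $k\in\zz$, and weights $w_k\ge0$ of sum $1-\delta$, such that
\begin{equation}\label{eq:delay}
K_1=\sum_k w_kL_k+\delta L',\qquad K_2=\sum_k w_kL_kT^k+\delta L''.
\end{equation}
If $\delta=0$ we say that they \emph{differ by a random delay}.

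The Choi state of a measurable channel $L$ is the stationary state
\[
\omega_L(a\otimes b):=\tau(a^{t}L(b))
\]
on $(\A\otimes\B)^\zz$, where $a^t$ is the transpose. This is an affine bijection onto the stationary states with first marginal $\tau$ (Appendix, fact F5). Let $\Theta$ be the set of ergodic states with first marginal $\tau$. Since $\tau$ is ergodic, the ergodic decomposition of $\omega_L$ is a probability measure $\mu_L$ on $\Theta$. Conversely, every probability measure on $\Theta$ comes from a unique measurable channel. Replacing $L$ by $LT$ replaces $\mu_L$ by its image $S\mu_L$ under the homeomorphism
\[
S:\Theta\to\Theta,\qquad S\theta:=\theta\circ(\id\otimes T).
\]
We abbreviate $\mu_{K_s}$ to $\mu_s$.

\begin{lemma}[Shift coupling]\label{lem:coupling}
For any stationary channels $K_1,K_2$ there are a number $\delta$ and an $S$-invariant Borel set $G\subset\Theta$ such that (\ref{eq:delay}) holds and $\mu_1(G)-\mu_2(G)=\delta$.
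\end{lemma}

\begin{IEEEproof}
Enumerate $\zz$ as $k_1,k_2,\dots$. Starting from $\mu_s^0=\mu_s$, define
\[
\lambda_j=\mu_1^{j-1}\wedge S^{-k_j}\mu_2^{j-1},\qquad
\mu_1^j=\mu_1^{j-1}-\lambda_j,\qquad
\mu_2^j=\mu_2^{j-1}-S^{k_j}\lambda_j .
\]
The decreasing limits $\mu_1',\mu_2'$ have a common mass $\delta$, and
\[
\mu_1=\sum_j\lambda_j+\mu_1',\qquad \mu_2=\sum_jS^{k_j}\lambda_j+\mu_2'.
\]
After normalization this is (\ref{eq:delay}).

Since $\mu_1^j\perp S^{-k_j}\mu_2^j$, we have $\mu_1'\perp S^k\mu_2'$ for all $k$. Choose a Borel set $G_0$ which carries $\mu_1'$ and is null for every $S^k\mu_2'$, and put $G=\bigcup_kS^kG_0$. Then $\mu_1'(G)=\delta$ and $\mu_2'(G)=0$, while $\lambda_j$ and $S^{k_j}\lambda_j$ agree on $G$.
\end{IEEEproof}

\subsection{Examples}

\emph{Example 1.} Let $\alpha\ne\id$ be conjugation by the same unitary at each site. Then $K_1=\frac12(\id+\alpha)$ and $K_2=\frac12(\id+\alpha T)$ agree on stationary inputs. The Choi states of the maps $T^k$ and $\alpha T^k$ are ergodic and pairwise distinct, so $K_2$ is not of the form $\sum_kw_kK_1T^k$. This is why the delay in (\ref{eq:delay}) may depend on the component.

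\emph{Example 2.} Continuity is needed. Consider the classical Borel channel whose output distribution on the input $x$ is $\lim_n\frac1n\sum_{t<n}\delta_{T^tx}$ if this limit exists, and $\delta_x$ otherwise. It is stationary and fixes every stationary measure. For a uniformly distributed input, its output is independent of the input. Hence it does not differ from the identity by a random delay.

\emph{Example 3.} At each site, independently with probability $\eps$, perform an informationally complete measurement and record the result. Every $n$-site marginal changes by at most $2n\eps$ in norm. Nevertheless, the records of distinct ergodic inputs are distinct ergodic processes, and so are mutually singular. Thus Heisenberg's principle for stationary sources cannot follow from a bound on the information in terms of the local disturbance alone.

\emph{Example 4.} The results of Sections \ref{sec:nonstat} and \ref{sec:nn} fail on $C(\{0,1\}^\zz)$. First send $x$ to $Tx$ if $x_0x_1=01$, to $T^{-1}x$ if $x_{-1}x_0=01$, and to $x$ otherwise. This involution is an element of the topological full group (cf.\ \cite{gps}). It preserves every stationary measure and is not a mixture of shifts.

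Next fix $n\ge1$, and consider the sliding-block code that replaces each occurrence of $11\,0^n1\,0^{n+1}11$ by $11\,0^{n+1}1\,0^n11$. A replacement does not change the number of occurrences of any word of length $n$. So the code preserves the $n$-site marginal of every stationary measure, although it does not preserve every stationary measure.

\emph{Example 5.} Divide the quantum chain into adjacent pairs, choosing each of the two divisions with probability $\frac12$. Exchange the two spins of each pair independently with probability $\frac12$. This stationary channel has finite range and preserves the one-site marginal of every stationary state. It changes the stationary mixture of the two states $|\cdots0101\cdots\rangle$, so it is not a mixture of shifts.

\section{Results on Synchronization}\label{sec:sync}

In this section $K_1$ and $K_2$ are fixed stationary channels. We first reduce them to classical channels.

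Choose finitely many density operators $\rho_a$, $a\in A$, which span $\A$ and have arithmetic mean $\idn/d$. One may take the operators $(\idn\pm g)/d$, where $g$ runs through a basis of traceless Hermitian matrices of norm one. Choose also a measurement $(M_y)_{y\in Y}$ with finitely many outcomes whose elements span $\B$. Let $p$ be the uniform product measure on $A^\zz$, and let $\varphi_x$ be the product state with factors $\rho_{x_i}$.

Let $W^s_x$ be the distribution on $Y^\zz$ obtained by measuring each site in the state $\varphi_xK_s$. The map $x\mapsto W^s_x$ is weakly continuous, and $W^s_{Tx}(f)=W^s_x(f\circ T)$. For any family $V$ of measures of this kind we write $p\cdot V$ for the joint measure $p(dx)V_x(dy)$.

For a stationary state $\omega$ on $(\A\otimes\B)^\zz$, let $\hat\omega$ be the distribution obtained by measuring $\frac d{|A|}\rho_a^t\otimes M_y$ at each site. The map $\omega\mapsto\hat\omega$ is affine, continuous and injective, and it preserves ergodicity by F1. Evaluation on cylinder sets gives
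\[
\hat\omega_{K_s}=p\cdot W^s .
\]
For a Borel set $G\subset\Theta$ let $\hat G$ be the set of pairs $(x,y)$ for which $\frac1n\sum_{t=0}^{n-1}\delta_{(T^tx,T^ty)}$ converges to $\hat\theta$ for some $\theta\in G$. This set is Borel, because injective continuous maps between Polish spaces take Borel sets to Borel sets \cite[Th.~15.1]{kechris}. The ergodic theorem gives $\hat\theta(\hat G)=1_G(\theta)$ for $\theta\in\Theta$. If $G$ is $S$-invariant, then $\hat G$ is invariant under $(x,y)\mapsto(x,Ty)$.

A component of the channel which ignores its input cannot carry a clock signal, so we split off these components. Let $\Theta_0$ consist of the states in $\Theta$ of the form $\tau\otimes\beta$, and put
\[
\Theta_1:=\Theta\setminus\Theta_0,\qquad \nu:=\int(W_x^1+W_x^2)\,p(dx).
\]

\begin{lemma}\label{lem:split}
We have $W^s_x=q^s+V^s_x$ for all $x$, where $q^s$ is a stationary positive measure, the $V^s_x$ are positive measures, and
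\begin{equation}\label{eq:split}
p\times q^s=\int_{\Theta_0}\hat\theta\,\mu_s(d\theta),\qquad
p\cdot V^s=\int_{\Theta_1}\hat\theta\,\mu_s(d\theta).
\end{equation}
Moreover $p\cdot V^s\perp p\times\nu$.
\end{lemma}

\begin{IEEEproof}
The first identity defines $q^s$, and $V^s_x:=W_x^s-q^s$ satisfies the second. For a clopen set $C$ it follows that $V^s_x(C)\ge0$ for $p$-almost every $x$. This holds for every $x$, since $V^s_x(C)$ is continuous in $x$ and $p$ has full support.

The measure $p\cdot V^s$ is carried by $\hat\Theta_1$. If $\beta$ is ergodic, so is $\tau\otimes\beta$, by F1. Decomposing $\tau K_1$ and $\tau K_2$ into ergodic states, we see that $p\times\nu$ is carried by the disjoint set $\hat\Theta_0$.
\end{IEEEproof}

Put $V=V^1+V^2$ and $q=q^1+q^2$. The mass of $V_x$ is at most $2$ and does not depend on $x$. The next lemma provides a periodic input which the receiver can distinguish from a random one.

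\begin{lemma}[Pilot word]\label{lem:pilot}
For each $\eps>0$ there are an integer $\ell$, an $\ell$-periodic $u\in A^\zz$ and a clopen set $H\subset Y^\zz$ with
\[
\frac1\ell\sum_{j=0}^{\ell-1}V_{T^ju}(H^c)\le\eps,\qquad \nu(H)\le\eps .
\]
\end{lemma}

\begin{IEEEproof}
Let $\eta=\min\{\eps/5,1/4\}$. By Lemma \ref{lem:split} there is a clopen set $F'\subset A^\zz\times Y^\zz$ with $(p\cdot V)(F'^c)\le\eta$ and $(p\times\nu)(F')\le\eta^2$. The sequences $y$ with $p\{x:(x,y)\in F'\}>\eta$ form a clopen set of $\nu$-measure at most $\eta$. Remove from $F'$ all pairs with such a $y$. The second marginal of $p\cdot V$ is dominated by $\nu$, so the remaining clopen set $F$ satisfies
\[
(p\cdot V)(F^c)\le2\eta,\qquad p\{x:(x,y)\in F\}\le\eta\quad\text{for all }y.
\]
Suppose that $F$ depends only on the coordinates in $[-r,r]$. For $\ell>2r$ let $u$ be uniformly distributed on the $\ell$-periodic sequences, and put
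\[
f_j(u,y)=\frac1\ell\sum_{t=0}^{\ell-1}1_F(T^{j+t}u,T^ty),\qquad
H_u=\Big\{y:\max_{0\le j<\ell}f_j(u,y)\ge\tfrac12\Big\}.
\]
We use the bounded differences inequality \cite{mcdiarmid}: a function of $\ell$ independent variables which changes by at most $c$ when one variable is changed exceeds its mean by $\lambda$ or more with probability at most $\exp(-2\lambda^2/(\ell c^2))$. For fixed $j$ and $y$ the mean of $f_j$ is at most $\frac14$, and we may take $c=(2r+1)/\ell$. Hence
\[
\ee\,\nu(H_u)\le2\ell\exp\Big(-\frac{\ell}{8(2r+1)^2}\Big)\longrightarrow0\qquad(\ell\to\infty).
\]
The function $\phi(x)=V_x\{y:(x,y)\notin F\}$ is continuous. Since $1-f_j>\frac12$ on $H_u^c$,
\[
V_{T^ju}(H_u^c)\le\frac2\ell\sum_{t=0}^{\ell-1}\phi(T^{j+t}u).
\]
The right side has expectation $2\,\ee\,\phi(u)$, which tends to $2p(\phi)\le4\eta$. So for large $\ell$ there is a $u$ for which the two quantities in the lemma, with $H=H_u$, have sum at most $5\eta$.
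\end{IEEEproof}

We now alternate between the pilot word and random letters. The important point is that the accuracy $R$ below does not depend on $m$.

\begin{lemma}[Clock]\label{lem:clock}
For each $\eps\in(0,1)$ there is an integer $R$ with the following property. For every $m\ge2$ there are an integer $P_m$, a random $P_m$-periodic sequence $X_m\in A^\zz$ and a $T^{P_m}$-invariant Borel set $Z_m\subset Y^\zz$ such that:
\begin{enumerate}
\item the distribution of $X_m$ converges weakly to $p$ as $m\to\infty$;
\item if $y\in Z_m$ and $T^ky\in Z_m$, then $k\in[-R,R]+P_m\zz$;
\item $\ee\,V_{X_m}(Z_m^c)\le12\eps$ and $q\big(\bigcup_kT^kZ_m\big)\le4\eps$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take $\ell,u,H$ from Lemma \ref{lem:pilot}. Choose $r\ge1$ such that $|V_x(H)-V_{x'}(H)|\le\eps$ whenever $x$ and $x'$ agree on $[-r,r]$. Let $R\ge4r/\eps$ be a multiple of $\ell$.

Let $\alpha$ generate the multiplicative group of the field with $2^m$ elements. Let $\lambda$ be a nonzero $\mathbb F_2$-linear functional on this field which vanishes on $1,\alpha,\dots,\alpha^{m-2}$. The binary sequence $\sigma_i=\lambda(\alpha^i)$ has period $2^m-1$, with $2^{m-1}$ ones per period. Since $\sigma_i+\sigma_{i+j}=\lambda((1+\alpha^j)\alpha^i)$, it differs from $T^j\sigma$ in $2^{m-1}$ places per period, unless $2^m-1$ divides $j$. It has a run of $m-1$ zeros, and we translate it so that this run is centred at the origin.

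Put $P=P_m=R(2^m-1)$ and $c_t=\sigma_{\lfloor t/R\rfloor}$. Within one period, let $X=X_m$ agree with $u$ where $c_t=1$, and let it have independent uniform letters where $c_t=0$. The run of zeros gives 1).

Let $Z=Z_m$ be the set of $y$ with
\begin{equation}\label{eq:Z}
\limsup_{n\to\infty}\frac1n\,\#\{0\le t<n:\ 1_H(T^ty)\ne c_t\}<\frac14 .
\end{equation}
If $y$ and $T^ky$ lie in $Z$, then $c$ and $T^kc$ differ on a set of density less than $\frac12$. Put $j=\lfloor k/R\rfloor$. On each residue class modulo $R$, comparing $c$ with $T^kc$ amounts to comparing $\sigma$ with $T^j\sigma$ or with $T^{j+1}\sigma$. So $2^m-1$ divides $j$ or $j+1$, which gives 2).

The measure $V_X$ is $T^P$-invariant. By the ergodic theorem, the $V_X$-integral of the left side of (\ref{eq:Z}) equals
\begin{equation}\label{eq:mismatch}
\frac1P\sum_{t=0}^{P-1}V_{T^tX}\{y:1_H(y)\ne c_t\}.
\end{equation}
Suppose that $[t-r,t+r]$ lies in one of the blocks $[iR,(i+1)R-1]$. If $c_t=1$, the term with index $t$ is at most $V_{T^tu}(H^c)+\eps$, and these bounds have average at most $2\eps$ over a block. If $c_t=0$, the term has expectation at most $\nu(H)+\eps\le2\eps$. The remaining $t$ contribute at most $4r/R\le\eps$ to (\ref{eq:mismatch}). Thus (\ref{eq:mismatch}) has expectation at most $3\eps$, and Markov's inequality gives the first bound in 3).

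Finally, the orbit of each $y\in\bigcup_kT^kZ$ visits $H$ with lower frequency at least $\frac14$, because more than half of the $c_t$ equal $1$. Since $q$ is stationary and $q(H)\le\nu(H)\le\eps$, the ergodic theorem gives the second bound.
\end{IEEEproof}

\section{Delay Theorem for Stationary Channels}\label{sec:delay}

\begin{theorem}[Delay theorem]\label{thm:delay}
Let $K_1,K_2:\B^\zz\to\A^\zz$ be stationary channels. Then
\[
D(K_1,K_2)=\frac12\lim_{N\to\infty}\Big\|\frac1N\sum_{j=0}^{N-1}(K_1-K_2)T^j\Big\|_{cb}
=\min\{\delta:\ \text{a representation (\ref{eq:delay}) exists}\}.
\]
In particular, $\varphi K_1=\varphi K_2$ for all stationary $\varphi$ if and only if $K_1$ and $K_2$ differ by a random delay. The supremum defining $D$ may be restricted to shift averages of periodic product states.
\end{theorem}

\begin{IEEEproof}
Call the averaged difference $\Delta_N$. For stationary $\varphi$ we have $\varphi\Delta_N=\varphi K_1-\varphi K_2$, and so $D\le\frac12\|\Delta_N\|_{cb}$. Any representation (\ref{eq:delay}) gives
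\[
\tfrac12\|\Delta_N\|_{cb}\le\delta+\sum_kw_k\min\{1,|k|/N\}\longrightarrow\delta .
\]
It therefore suffices to prove $\delta\le D$ for the number $\delta=\mu_1(G)-\mu_2(G)$ of Lemma \ref{lem:coupling}.

Fix $\eps\in(0,1)$ and take $R$ from Lemma \ref{lem:clock}. Approximate $\hat G$ by a clopen set $C$, with error at most $\eps$ for the sum of the images of $p\cdot V$ under the maps $\id\times T^k$, $|k|\le R$. Put
\[
C^+=\{(x,y):\ (x,T^ky)\in C\text{ for some }|k|\le R\}.
\]
Since $\hat G$ is invariant under $\id\times T$,
\begin{equation}\label{eq:approx}
(p\cdot V)(C\,\triangle\,\hat G)\le\eps,\qquad (p\cdot V)(C^+\triangle\,\hat G)\le\eps .
\end{equation}
The function $f^0(y)=p\{x:(x,y)\in\hat G\}$ is shift invariant, and $q^s(f^0)=\mu_s(G\cap\Theta_0)$ by (\ref{eq:split}).

Fix $m$, write $P,Z,X$ for $P_m,Z_m,X_m$, and let $x$ be a value of $X$. Define
\[
g_x(y)=\limsup_{n\to\infty}\frac1n\sum_{j=0}^{n-1}1_C(x,T^{jP}y),
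\]
and define $g_x^+$ in the same way from $C^+$. Our test on the output is
\[
f_x(y)=\begin{cases}\max\{g_x(T^ky):\ T^ky\in Z\}&\text{if }y\in\bigcup_kT^kZ,\\ f^0(y)&\text{otherwise.}\end{cases}
\]
It is a shift invariant Borel function with values in $[0,1]$. By part 2) of Lemma \ref{lem:clock} we have $g_x\le f_x\le g_x^+$ on $Z$. As $V_x^s$ is $T^P$-invariant, the ergodic theorem yields
\[
V_x^s\{y:(x,y)\in C\}-V^s_x(Z^c)\ \le\ V_x^s(f_x)\ \le\ V_x^s\{y:(x,y)\in C^+\}+V_x^s(Z^c).
\]
The first term on either side is a continuous function of $x$ which does not depend on $m$. We take expectations and use parts 1) and 3) of the lemma, together with (\ref{eq:split}) and (\ref{eq:approx}). For large $m$ this gives
\[
|\ee\,V_X^s(f_X)-\mu_s(G\cap\Theta_1)|\le14\eps .
\]
Part 3) also gives $|q^s(f_x)-\mu_s(G\cap\Theta_0)|\le4\eps$ for every $x$. Hence $|\ee\,W^s_X(f_X)-\mu_s(G)|\le18\eps$ for $s=1,2$, and some value $x$ of $X$ satisfies
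\[
W_x^1(f_x)-W^2_x(f_x)\ge\delta-36\eps .
\]
The state $\varphi=\frac1P\sum_{t=0}^{P-1}\varphi_{T^tx}$ is stationary. Measuring $\varphi K_s$ produces the distribution $\frac1P\sum_tW^s_{T^tx}$, under which the invariant function $f_x$ has mean $W_x^s(f_x)$. A measurement does not increase the norm distance, so $\frac12\|\varphi K_1-\varphi K_2\|\ge\delta-36\eps$. Since $\eps$ was arbitrary, the proof is complete.
\end{IEEEproof}

We specialize to the channels for which coding theorems are proved in \cite{bb}. A stationary cq-channel is \emph{ergodic} if its joint state with every ergodic source is ergodic. A stationary channel $K$ is \emph{output weakly mixing} if
\[
\lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\big|\varphi\big(K(b_1T^ib_2)-K(b_1)K(T^ib_2)\big)\big|=0
\]
for all states $\varphi$ and all $b_1,b_2\in\B^\zz$.

\begin{corollary}\label{cor:ergodic}
Let $K_1,K_2$ be stationary channels, and suppose that $\omega_{K_1}$ is ergodic. This holds if $K_1$ is a continuous ergodic cq-channel, and also if $K_1$ is output weakly mixing.
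\begin{enumerate}
\item $D(K_1,K_2)=0$ if and only if $K_2=\sum_kw_kK_1T^k$ for a probability distribution $w$.
\item If $\omega_{K_2}$ is ergodic too, then either $K_2=K_1T^k$ for some $k$, or $D(K_1,K_2)=1$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In (\ref{eq:delay}), extremality of $\omega_{K_1}$ forces $L_k=K_1$ whenever $w_k>0$. Extremality of $\omega_{K_2}$ likewise forces $L_kT^k=K_2$. Both assertions now follow from Theorem \ref{thm:delay}.

The Choi state of a continuous cq-channel is its joint state with the uniform source, composed with the sitewise projection onto the diagonal. For an ergodic cq-channel it is therefore ergodic by F1.

Suppose that $K_1$ is output weakly mixing. Since $\varphi_x$ is a product state, for continuous $g_1,g_2$ the numbers
\[
\big|W^1_x(g_1\cdot(g_2\circ T^i))-W^1_x(g_1)W^1_{T^ix}(g_2)\big|
\]
tend to zero in Ces\`aro mean for every $x$. Dominated convergence and the ergodicity of $p$ show that $p\cdot W^1$ satisfies the criterion in F1. This is Adler's argument \cite{adler}. As $\omega\mapsto\hat\omega$ is affine and injective, $\omega_{K_1}$ is ergodic.
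\end{IEEEproof}

\section{Extension to Non-Stationary Maps: Heisenberg's Principle}\label{sec:nonstat}

By Corollary \ref{cor:ergodic}, a stationary channel which fixes all stationary states is a mixture of shifts. Example 4 shows that on a classical chain the channel must be assumed stationary. On a quantum chain this assumption can be dropped.

\begin{theorem}\label{thm:fix}
Let $K:\A^\zz\to\A^\zz$ be a positive unital linear map with $\varphi K=\varphi$ for every stationary state $\varphi$. Then $K$ is a mixture of shifts.
\end{theorem}

\begin{IEEEproof}
Fix $n$, and let $j$ range over the integers in $(-n/2,n/2]$. Let $\psi$ be a pure $T^n$-invariant state. Then
\[
\psi K\le\sum_j\psi T^jK=\sum_j\psi T^j .
\]
By F2, any two of the pure states $\psi T^j$ are equal or inequivalent. Hence F3 gives
\begin{equation}\label{eq:conv}
\psi K=\sum_jw_j\,\psi T^j
\end{equation}
for a probability vector $w$, which may depend on $\psi$. The set of states which admit such a vector is weak$^*$ closed. By F4, applied to blocks of $n$ sites, it contains \emph{every} $T^n$-invariant state.

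Next we show that one vector $w$ serves for all these states. For each pure state $v\neq|0\rangle\langle0|$ of $\A$, let $\chi_v$ be the product state with factor $v$ on $n\zz$ and $|0\rangle\langle0|$ elsewhere. The states $\chi_vT^j$ are pure, $T^n$-invariant and pairwise distinct. By F2 and F3 they are linearly independent, jointly in $v$ and $j$. In particular, (\ref{eq:conv}) holds for $\chi_v$ with a unique vector $w(v)$.

Let $\psi$ be any $T^n$-invariant state. For all but at most $n$ values of $v$, the span of the translates of $\chi_v$ meets the span of the translates of $\psi$ only in $0$. For such a $v$, apply (\ref{eq:conv}) to $\frac12(\psi+\chi_v)$ and compare the components in the two spans. The vector that occurs must be $w(v)$, and $\psi K=\sum_jw_j(v)\psi T^j$. Taking $\psi=\chi_{v'}$ with $v'\ne v$ shows that $w(v)$ does not depend on $v$. We call it $w^{(n)}$.

Now let $n$ vary. Let $e$ be the projection $\idn-|0\rangle\langle0|$ at site $0$. The product state with all factors $|0\rangle\langle0|$ is stationary, so it vanishes on $K(e)$. For $n>2r+1$ let $\psi$ be the $n$-periodic product state which is $|0\rangle\langle0|$ on $[-r,r]$ and $|1\rangle\langle1|$ on the rest of the period. By (\ref{eq:tail}),
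\[
\sum_{|j|>r}w_j^{(n)}=\psi(K(e))\le2t_{K(e)}(r).
\]
So the distributions $w^{(n)}$ are tight, and a subsequence converges in $\ell^1(\zz)$ to a probability distribution $w$.

Let $\sigma$ be an arbitrary state, and let $\sigma_n$ be the $T^n$-invariant product of copies of its restriction to $(-n/2,n/2]$. Then $\sigma_n\to\sigma$ in the weak$^*$ topology. Passing to the limit in $\sigma_nK=\sum_jw_j^{(n)}\sigma_nT^j$, we obtain $\sigma K=\sum_kw_k\sigma T^k$.
\end{IEEEproof}

\begin{corollary}[Heisenberg's principle for stationary sources]\label{cor:heisenberg}
Let $\mathcal C$ be a unital $C^*$-algebra, and let $E:\A^\zz\otimes\mathcal C\to\A^\zz$ be completely positive and unital. Suppose that $\varphi(E(a\otimes\idn))=\varphi(a)$ for all $a\in\A^\zz$ and all stationary states $\varphi$. Then there are a probability distribution $w$ and states $\beta_k$ on $\mathcal C$ with
\[
E(a\otimes c)=\sum_kw_k\,\beta_k(c)\,T^k(a).
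\]
In particular, $E(\idn\otimes c)$ is a multiple of $\idn$ for every $c\in\mathcal C$.
\end{corollary}

\begin{IEEEproof}
By Theorem \ref{thm:fix}, $K:=E(\,\cdot\otimes\idn)$ equals $\sum_kw_kT^k$. Let $\chi$ be the product state which is $|1\rangle\langle1|$ at the perfect squares and $|0\rangle\langle0|$ elsewhere, and let $\pi$ be its GNS representation. By F2, the irreducible representations $\pi T^k$ are pairwise inequivalent.

The map $\pi K$ is the compression of $\bigoplus_k\pi T^k$ by the isometry $\xi\mapsto(\sqrt{w_k}\,\xi)_k$. An operator in the commutant of this direct sum is a scalar on each summand. For $0\le c\le\idn$, both $E(\,\cdot\otimes c)$ and $K-E(\,\cdot\otimes c)$ are completely positive. Since $\pi$ is faithful, F6 gives the stated formula with numbers $\beta_k(c)\in[0,1]$.

The coefficients of an absolutely summable combination of shifts are unique, as one sees by applying it to a traceless one-site observable. So $\beta_k$ extends to a state whenever $w_k>0$. The other $\beta_k$ are arbitrary.
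\end{IEEEproof}

The stationary states of a quantum chain also determine its shift up to direction.

\begin{corollary}
Let $\alpha:\B^\zz\to\A^\zz$ be a $^*$-isomorphism such that $\varphi\mapsto\varphi\alpha$ maps the stationary states onto the stationary states. Then $\alpha T=T\alpha$ or $\alpha T=T^{-1}\alpha$.
\end{corollary}

\begin{IEEEproof}
The automorphism $\alpha T\alpha^{-1}$ fixes all stationary states, so it is a mixture of shifts. It takes the pure state $\chi$ of the last proof to a pure state, so it is a single shift $T^k$. In the same way $\alpha^{-1}T\alpha=T^{k'}$, and then $kk'=1$.
\end{IEEEproof}

\section{Channels Preserving Nearest-Neighbour Marginals}\label{sec:nn}

So far we have required that all marginals of a stationary state be preserved. We now show that two sites suffice for a stationary channel whose memory decays fast enough.

\emph{General Hypotheses.} In this section $K:\A^\zz\to\A^\zz$ is a stationary channel, and for every $h\in\A^{[0,1]}$:
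\begin{enumerate}
\item[(H1)] $t_{K(h)}(r)=O(r^{-\gamma})$ for some $\gamma>1$;
\item[(H2)] $\varphi(K(h))=\varphi(h)$ for all stationary states $\varphi$.
\end{enumerate}
Condition (H1) holds for every channel of finite range, and in particular for the input memoryless causal channels of \cite{bb}. Condition (H2) says that $K$ conserves the energy density of every translation invariant nearest-neighbour interaction.

We study $K$ on finite excitations of a product state. Fix an orthonormal basis $|0\rangle,\dots,|d-1\rangle$ of $\cc^d$. Let $\mathcal F$ be the Hilbert space with orthonormal basis $|x\rangle$, where $x\in\{0,\dots,d-1\}^\zz$ has finite support. The algebra $\A^\zz$ acts on $\mathcal F$, and $T(a)=UaU^*$ for the unitary $U$ that moves configurations one site to the right. Let $\Omega$ be the basis vector with empty support, and let $\mathcal D$ be the linear span of the other basis vectors.

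\begin{lemma}[Sum rule]\label{lem:sum}
For $h\in\A^{[0,1]}$ and $\xi,\eta\in\mathcal D+\cc\Omega$,
\[
\sum_{i\in\zz}\langle\eta,T^i(K(h)-h)\,\xi\rangle=0,
\]
and the series converges absolutely.
\end{lemma}

\begin{IEEEproof}
Put $c=K(h)-h$. By polarization we may assume that $\eta=\xi$ is a unit vector. Let its configurations be supported in $[-r,r]$. By (H2) we have $\langle\Omega,c\,\Omega\rangle=0$. So (\ref{eq:tail}) bounds the $i$-th term by $2t_c(|i|-r-1)$ for $|i|>r$, and this is summable by (H1).

For $l>r$ let $\psi_l$ be the $(2l+1)$-periodic product of copies of the restriction to $[-l,l]$ of the state of $\xi$. By (H2), $\sum_{|i|\le l}\psi_l(T^ic)=0$. The state $\psi_l$ agrees with the state of $\xi$ on $[-2l+r,2l-r]$. Therefore
\[
\Big|\sum_{|i|\le l}\langle\xi,T^i(c)\,\xi\rangle\Big|\le2(2l+1)\,t_c(l-r)\longrightarrow0 .
\]
\end{IEEEproof}

Let $e_i$ be the projection $\idn-|0\rangle\langle0|$ at site $i$. For a finite interval $\Lambda$ put $Q_\Lambda=\idn-\prod_{i\in\Lambda}(\idn-e_i)$, so that $Q_\Lambda\le\sum_{i\in\Lambda}e_i$. Call $h\in\A^\Lambda$ \emph{reduced} if $h=Q_\Lambda hQ_\Lambda$. For reduced $h$, the sum $\Sigma_h:=\sum_iT^i(h)$ has only finitely many nonzero terms on each vector of $\mathcal D$. It maps $\mathcal D$ into itself and commutes with $U$. We write $N=\Sigma_{e_0}$.

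Take a Stinespring dilation $K(a)=J^*\pi(a)J$, with an isometry $J:\mathcal F\to\mathcal K$. By (H2), $\pi(e_i)J\Omega=0$ for all $i$, so $J\Omega$ and $\Omega$ induce the same state. Hence
\[
J_0\,a\Omega:=\pi(a)J\Omega
\]
defines a second isometry $J_0:\mathcal F\to\mathcal K$, and $\pi(a)J_0=J_0a$.

For $v\in\mathcal K$ put $|v|^2=\sum_i\|\pi(e_i)v\|^2$. For reduced $h\in\A^\Lambda$ and vectors with $|v|,|v'|<\infty$, define
\[
B_h(v,v')=\sum_i\langle v,\pi(T^ih)v'\rangle .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:formbound}
|B_h(v,v')|\le|\Lambda|\,\|h\|\,|v|\,|v'| .
\end{equation}
Let $\xi,\eta\in\mathcal D$. Lemma \ref{lem:sum} and the intertwining property of $J_0$ show that $|J\xi|^2=|J_0\xi|^2=\langle\xi,N\xi\rangle$, and that
\begin{align}
B_h(v,J_0\xi)&=\langle v,J_0\Sigma_h\xi\rangle&&\text{for all reduced }h,\label{eq:J0}\\
B_h(J\eta,J\xi)&=\langle\eta,\Sigma_h\xi\rangle&&\text{for reduced }h\in\A^{[0,1]}.\label{eq:J}
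\end{align}

We shall see that $J$ and $J_0$ agree asymptotically on wave packets of zero momentum. For $\xi\in\mathcal D$ put
\[
\xi^{(n)}=n^{-1/2}\sum_{k=0}^{n-1}U^k\xi .
\]
The norms $\|\xi^{(n)}\|$ are bounded in $n$, since $\langle\xi,U^k\xi\rangle=0$ for large $|k|$. As $N\xi^{(n)}=(N\xi)^{(n)}$, the numbers $\|N\xi^{(n)}\|$ and $|J\xi^{(n)}|=|J_0\xi^{(n)}|$ are bounded too.

\begin{lemma}[Wave packets]\label{lem:packets}
For every $\xi\in\mathcal D$, both $\|(J-J_0)\xi^{(n)}\|$ and $|(J-J_0)\xi^{(n)}|$ tend to zero.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal G$ be the space of those $\xi\in\mathcal D$ for which $\|(J-J_0)\xi^{(n)}\|\to0$. It is invariant under $U$ and $U^{-1}$, because $(U\xi)^{(n)}-\xi^{(n)}\to0$. Since $J$ and $J_0$ are isometries, $\xi\in\mathcal G$ if and only if
\begin{equation}\label{eq:criterion}
\|\xi^{(n)}\|^2-\mathrm{Re}\,\langle J\xi^{(n)},J_0\xi^{(n)}\rangle\longrightarrow0 .
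\end{equation}

a) \emph{The second limit holds for all $\xi\in\mathcal G$.} Equation (\ref{eq:J0}) with $h=e_0$ gives
\[
|(J-J_0)\xi^{(n)}|^2=2\,\mathrm{Re}\,\langle(J_0-J)\xi^{(n)},J_0N\xi^{(n)}\rangle\longrightarrow0 .
\]

b) \emph{If $\xi\in\mathcal G$ and $h\in\A^{[0,1]}$ is reduced, then $\eta=\Sigma_h\xi\in\mathcal G$.} We use (\ref{eq:J}), then (\ref{eq:formbound}) together with a), and then (\ref{eq:J0}):
\[
\|\eta^{(n)}\|^2=B_h(J\eta^{(n)},J\xi^{(n)})
=B_h(J\eta^{(n)},J_0\xi^{(n)})+o(1)
=\langle J\eta^{(n)},J_0\eta^{(n)}\rangle+o(1).
\]
This gives (\ref{eq:criterion}) for $\eta$.

c) \emph{Every basis vector supported on one site lies in $\mathcal G$.} Let $h=|0\rangle\langle a|$ at site $0$, with $a\ne0$, and let $\xi=h^*\Omega$. Then
\[
\langle J_0U^i\xi,JU^k\xi\rangle=\langle\Omega,T^{i-k}(K(h))\,\xi\rangle=:z_{i-k}.
\]
By Lemma \ref{lem:sum}, $\sum_iz_i$ converges absolutely to $1$. Hence
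\[
\langle J_0\xi^{(n)},J\xi^{(n)}\rangle=\sum_{|i|<n}(1-|i|/n)z_i\longrightarrow1=\|\xi^{(n)}\|^2 .
\]

d) \emph{$\mathcal G=\mathcal D$.} We show that $|x\rangle\in\mathcal G$ by induction on the diameter $l$ of the support of $x$. The case $l=0$ is c). For $l\ge1$, translate $x$ so that the ends of its support are $0$ and $l$. Let $x'$ be obtained by replacing the two letters $x_{l-1}x_l$ by $10$. By induction $|x'\rangle\in\mathcal G$.

The two-site operator $h=|x_{l-1}x_l\rangle\langle10|$ is reduced, so $\Sigma_h|x'\rangle\in\mathcal G$ by b). This vector has one term for each occurrence of $10$ in $x'$. The occurrence at $(l-1,l)$ gives $|x\rangle$. Every other occurrence lies inside $[0,l-1]$, and gives a basis vector with nonempty support in $[0,l-1]$. These vectors lie in $\mathcal G$ by induction, so $|x\rangle\in\mathcal G$.
\end{IEEEproof}

\begin{theorem}[Two sites suffice]\label{thm:nn}
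Let $K:\A^\zz\to\A^\zz$ be a stationary channel satisfying the decay condition (H1). If $K$ preserves the restriction to $\A^{[0,1]}$ of every stationary state, then $K$ is a mixture of shifts.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:fix} it suffices to prove $\varphi K=\varphi$ for a given stationary state $\varphi$. Fix $\Lambda=[-m,m]$ with $m\ge1$, and put $g=\sum_{i\in\Lambda}e_i$. Let $b\in\A^\Lambda$ satisfy $0\le b\le g$. Then $b$ is reduced.

Given a unit vector $\psi\in(\cc^d)^{\otimes l}$, let $\xi\in\mathcal D$ be $|1\rangle\otimes\psi\otimes|1\rangle$ on $[0,l+1]$ and $|0\rangle$ elsewhere. The vectors $U^k\xi$ are orthonormal. For a finite set $I\subset\zz$ put $\zeta_I=\sum_{k\in I}U^k\xi$. Let $\Gamma$ be the interval of those $k$ for which $[k,k+l+1]$ meets $\Lambda$. It has $l+2m+2$ elements.

We first bound the contribution of the other translates. Let $I$ be finite and disjoint from $\Gamma$. For $j\ge0$ let $I_j$ consist of the $k\in I$ for which the distance from $0$ to $[k,k+l+1]$ lies in $(2^j,2^{j+1}]$. These sets partition $I$. We have $\|\zeta_{I_j}\|^2\le2^{j+1}$, and all configurations in $\zeta_{I_j}$ vanish on $[-2^j,2^j]$. Moreover $K(b)\le K(g)$ and $\langle\Omega,K(g)\Omega\rangle=0$. So (\ref{eq:tail}) and (H1) give
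\begin{equation}\label{eq:far}
\|K(b)^{1/2}\zeta_I\|\le\sum_{j\ge0}\big(2^{j+2}\,t_{K(g)}(2^j)\big)^{1/2}=:\kappa<\infty .
\end{equation}
The constant $\kappa$ does not depend on $I$, $l$ or $\psi$.

With $I$ now running over all intervals of $n$ integers, we have
\[
B_b(J\xi^{(n)},J\xi^{(n)})=\frac1n\sum_I\langle\zeta_I,K(b)\zeta_I\rangle,\qquad
B_b(J_0\xi^{(n)},J_0\xi^{(n)})=\frac1n\sum_I\langle\zeta_{I\cap\Gamma},b\,\zeta_{I\cap\Gamma}\rangle .
\]
By Lemma \ref{lem:packets} and (\ref{eq:formbound}), the difference of these two expressions tends to zero. For large $n$, exactly $n-|\Gamma|+1$ of the intervals contain $\Gamma$, and at most $2|\Gamma|$ others meet it. Thus the second expression tends to $\|b^{1/2}\zeta_\Gamma\|^2$. In the first expression all terms are nonnegative. By (\ref{eq:far}), each term with $I\supset\Gamma$ is at least $(\|K(b)^{1/2}\zeta_\Gamma\|-\kappa)_+^2$. It follows that $\|K(b)^{1/2}\zeta_\Gamma\|\le\|b^{1/2}\zeta_\Gamma\|+\kappa$, and hence
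\begin{equation}\label{eq:onesided}
\frac1{|\Gamma|}\langle\zeta_\Gamma,(K(b)-b)\,\zeta_\Gamma\rangle\le\frac{2\kappa\|b\|^{1/2}}{|\Gamma|^{1/2}}+\frac{\kappa^2}{|\Gamma|}.
\end{equation}

Average the vector states of $|\Gamma|^{-1/2}\zeta_\Gamma$ over the eigenvectors $\psi$ of the $l$-site density operator of $\varphi$, with the eigenvalues as weights. Call the resulting state $\sigma_l$. We claim that $\sigma_l\to\varphi$ in the weak$^*$ topology.

Let $a$ be a local observable. For $k<k'$, the configurations in $U^k\xi$ differ from those in $U^{k'}\xi$ at both of the sites $k$ and $k'+l+1$. So the off-diagonal terms of $\sigma_l(a)$ vanish for large $l$. The averaged diagonal term with index $k$ equals $\varphi(a)$ if $[k+1,k+l]$ contains the support of $a$. The number of other $k\in\Gamma$ is bounded independently of $l$. This proves the claim.

Letting $l\to\infty$ in (\ref{eq:onesided}), we obtain $\varphi(K(b))\le\varphi(b)$. The same holds for $g-b$, and $\varphi(K(g))=\varphi(g)$ by (H2). So $\varphi(K(b))=\varphi(b)$. Since $Q_\Lambda\le g$, the admissible $b$ span $Q_\Lambda\A^\Lambda Q_\Lambda$. Hence the difference $\Delta$ of the density operators of $\varphi K$ and $\varphi$ on $\Lambda$ satisfies $Q_\Lambda\Delta Q_\Lambda=0$. As $\Delta$ is Hermitian, this means that
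\[
\Delta=|v^{\otimes\Lambda}\rangle\langle z|+|z\rangle\langle v^{\otimes\Lambda}|
\]
for $v=|0\rangle$ and some vector $z$. If $\Delta\ne0$, its range has dimension at most two and contains $v^{\otimes\Lambda}$.

The basis of $\cc^d$ was arbitrary, so the last statement holds for every unit vector $v$. The vectors $v^{\otimes\Lambda}$ span a space of dimension at least $|\Lambda|+1>2$. Therefore $\Delta=0$. Since $m$ was arbitrary, $\varphi K=\varphi$.
\end{IEEEproof}

Together with Corollary \ref{cor:heisenberg} this gives the following form of Heisenberg's principle.

\begin{corollary}
Let $E:\A^\zz\otimes\mathcal C\to\A^\zz$ be completely positive and unital. Suppose that $K=E(\,\cdot\otimes\idn)$ is stationary and satisfies (H1). If $E(\idn\otimes c)$ is not a multiple of $\idn$ for some $c\in\mathcal C$, then $K$ changes the nearest-neighbour marginal of some stationary state.
\end{corollary}

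\begin{remark}
By Example 5, two sites cannot be replaced by one in Theorem \ref{thm:nn}. By Example 4, no finite number of sites suffices on a classical chain. We do not know whether (H1) can be omitted.
\end{remark}

\section{Appendix}

\subsection{Ergodic States}

\emph{F1.} Every stationary state of a spin chain is the barycentre of a unique probability measure on the ergodic states, and these form a $G_\delta$ set. A stationary state $\omega$ is ergodic if and only if
\[
\frac1n\sum_{i=0}^{n-1}\omega(a\,T^ib)\longrightarrow\omega(a)\omega(b)
\]
for all local $a,b$ \cite[Ch.~4]{br}. This also holds for classical chains. The criterion shows that ergodicity is preserved when the same completely positive unital map is applied at each site, and when the state is tensored with $\tau$.

\subsection{Pure States}

\emph{F2.} If pure states $\psi,\psi'$ of a unital $C^*$-algebra have equivalent GNS representations, then $\psi'=\psi(u^*\cdot u)$ for a unitary $u$ in the algebra \cite[Th.~10.2.6]{kr}. On a spin chain it follows that $\psi'(T^ia)-\psi(T^ia)\to0$ as $|i|\to\infty$. In particular, distinct pure $T^n$-invariant states are inequivalent.

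\emph{F3.} Pairwise inequivalent pure states $\psi_1,\dots,\psi_n$ are linearly independent, and every positive functional dominated by a multiple of $\sum_j\psi_j$ is a nonnegative combination of them. Indeed, the GNS representation of the sum is the direct sum of the $n$ irreducible representations. Its commutant is spanned by the $n$ central projections onto the summands, and dominated functionals correspond to positive elements of the commutant \cite[Th.~2.3.19]{br}.

\emph{F4.} For a chain of full matrix algebras, the stationary states which are pure on the quasi-local algebra are weak$^*$ dense in the set of all stationary states \cite{fnw}.

\subsection{Completely Positive Maps}

\emph{F5.} The formula $\omega(a\otimes b)=\tau(a^tL(b))$ defines an affine bijection between completely positive unital maps $L:\B^\zz\to\mathcal M$ and states $\omega$ with first marginal $\tau$. For maps into the matrix algebra $\A^{[-n,n]}$ this is Choi's correspondence \cite[Ch.~6]{paulsen}. Given $L$, one applies it to the composition of $L$ with the $\tau$-preserving conditional expectation onto $\A^{[-n,n]}$. Given $\omega$, its restrictions define maps $L_n$ for which $(L_n(b))_n$ is a bounded martingale, and $L(b)$ is its weak limit. By uniqueness, $\omega$ is stationary exactly when $LT=TL$.

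\emph{F6.} Let $\Pi$ be a representation of a unital $C^*$-algebra and $J$ a bounded operator into its Hilbert space. If $L$ and $J^*\Pi(\cdot)J-L$ are completely positive, then $L=J^*z\,\Pi(\cdot)J$ for some $z$ in the commutant of $\Pi$ with $0\le z\le\idn$ \cite[Th.~1.4.2]{arveson}.

\end{document}
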